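\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}

\title{The Price of Event Selection\\ in Black Box Audits of Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A black box audit can refute a privacy claim by exhibiting an event on which the claim fails, or it can assess the privacy level directly and name no event. We determine how much the second route can save. Fix two neighboring databases and any auditor that uses $n$ runs and keeps its level, at this sample size, for all output distributions. Whenever it refutes an $(\epsilon,\delta)$ claim with high probability, $\mathcal{O}(n^2)$ runs suffice to find and confirm an event that violates the same claim. The output space is arbitrary, the constant is absolute, and the auditor is only called as a subroutine. For general $f$-differential privacy the bound is $\mathcal{O}(n^2\ln^5 n)$. The exponent $2$ is optimal: for every $\epsilon>0$ there are algorithms whose claim of pure $\epsilon$-privacy can be refuted with $n$ runs, while selecting and confirming an event takes $n^{2-o(1)}$. For pure privacy the conversion extends to audits on a list of $B$ databases, with a small loss in $\epsilon$ and a cost polynomial in $B$.
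\end{abstract}

\begin{IEEEkeywords}
Differential privacy, black box auditing, event selection, sample complexity
\end{IEEEkeywords}

\section{Introduction}

\textit{Differential Privacy} (DP) \cite{DMNS} limits what the output of a randomized algorithm reveals about one individual. Two databases are called \textit{neighboring} if they differ in one entry.

\begin{definition}
An algorithm $A$ is $(\epsilon,\delta)$-differentially private if
\begin{equation}\label{eq:dp}
\PP(A(x)\in E)\le e^{\epsilon}\,\PP(A(x')\in E)+\delta
\end{equation}
for all neighboring $x,x'$ and all events $E$. The case $\delta=0$ is called pure DP.
\end{definition}

A black box auditor has to judge such a claim from runs of $A$ alone. For most of this paper we fix $x,x'$ and write $P,Q$ for the laws of $A(x),A(x')$ on a measurable space $\Y$. The privacy loss of an event and the pure privacy parameter of the pair are
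\[
L(E):=|\ln P(E)-\ln Q(E)|,\qquad \epsilon_{x,x'}:=\sup_E L(E),
\]
where $L(E):=0$ if both probabilities vanish. An event that violates \eqref{eq:dp} is an attack: it decides between $x$ and $x'$ from a single output, more accurately than the claim permits.

\subsubsection*{\textbf{Related work}}
Many auditors search for such an event and then confirm it on fresh runs. StatDP \cite{StatDP} searches a prescribed family, DP-Sniper \cite{Sniper} trains a classifier, and audits of machine learning design attacks on the trained model \cite{JUO}. Other methods aim at the privacy level itself. They use density estimates \cite{AKD,fDPaudit}, polynomial approximation \cite{LiuOh} or kernel divergences \cite{RSG}. Sample complexities on finite output spaces are studied in \cite{GM,LiuOh}. Gilbert and McMillan \cite{GM} also observe that a privacy tester can tell two databases apart from many outputs. This does not yield an event on one output that violates \eqref{eq:dp}.

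The closest precedents for our upper bounds come from complexity theory. The dense model theorem \cite{RTTV} was used in \cite{MPRV} to show that a pair without efficient attacks is computationally indistinguishable from a private pair. Vadhan and Zheng \cite{VZ} make arguments of this kind constructive by online learning. Related reductions turn refutation algorithms into learners \cite{Vadhan,KL}, with a cubic increase of the sample size in \cite{KL}, and simulation is applied to property testers in \cite{DT}. We take the pattern of simulating, distinguishing and updating from this literature, which suggests that some polynomial conversion should exist. Our contribution is a conversion with the optimal exponent that loses nothing in the privacy parameters of a pair.

Gaps between testing and learning are known in specific models. For instance, the accuracy of the best linear predictor can be estimated from too few samples to find it \cite{KV}. In contrast, tests based on classifiers are minimax optimal or nearly so for several classical two-sample problems \cite{GHP}.

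\subsubsection*{\textbf{Can event selection be avoided?}}
Askin, Kutta and Dette \cite{AKD} single out the search for $E$ as the main obstacle in statistical privacy validation. They propose to bypass it by estimating $\epsilon_{x,x'}$ from the output densities, and they report large savings in the number of runs. Their proposal raises a question about auditing as a whole:

\begin{quote}
\textit{How much easier can it be to establish a privacy violation than to find an event that exhibits it?}
\end{quote}

If the gap could be exponential, auditing by attacks would miss violations that other methods detect cheaply. If there were no gap, nothing could be gained by avoiding events. Minimax rates for particular smoothness classes do not decide the matter, because an auditor may exploit any structure of the algorithms it is designed for.

\subsubsection*{\textbf{This work}}
We show that the gap is at most quadratic and that this exponent is attained. We call an auditor \textit{sound} if it keeps its level, at its given sample size, on every pair that satisfies the claim. Given a sound auditor, we feed it real outputs whose database labels are partly simulated. We measure its response to one additional observation and use the response to improve the simulation. A private simulation cannot reproduce the rejection of the real algorithm, and the accumulated responses form a score whose level sets contain a violating event.

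Soundness for all distributions is essential to the argument. Guarantees that are asymptotic or depend on smoothness, such as those in \cite{AKD}, do not suffice. Our constants are large and not optimized, so the results describe the complexity of auditing and are not offered as a practical tool.

\subsubsection*{\textbf{Main contributions}}
\begin{itemize}
\item For a fixed pair of databases, every sound auditor with $n$ runs can be converted into one that selects and confirms a violating event. This takes $\mathcal{O}(n^2)$ runs for $(\epsilon,\delta)$-DP and $\mathcal{O}(n^2\ln^5n)$ runs for $f$-DP (Theorem~\ref{thm:main}).
\item For pure DP, a sound auditor on a list of $B$ databases yields a counterexample $(x,x',E)$ at a slightly smaller $\epsilon$. The cost is quadratic in $n$ and polynomial in $B$ (Theorem~\ref{thm:many}).
\item For pure DP and every $\epsilon>0$, there are algorithms on which a sound auditor needs $n$ runs and every audit that selects and confirms an event needs $n^{2-o(1)}$ (Theorem~\ref{thm:lower}).
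\end{itemize}

\section{Statistical preliminaries}

Throughout, $C$ and $c$ are positive absolute constants that may change between occurrences, and $[k]:=\{1,\dots,k\}$. Different runs of $A$ are independent.

\subsection{Privacy claims}
Put $M:=(P+Q)/2$. A \textit{profile} is a concave function $\Psi:[0,1]\to[0,1]$ with $\Psi(0)=0$, $\Psi(1)=1$ and all difference quotients in $[0,2]$. The pair $(P,Q)$ is \textit{$\Psi$-private} if
\[
V(E):=P(E)-\Psi(M(E))\le0\quad\text{for all events }E.
\]
This is $f$-DP \cite{DRS} in other coordinates. Indeed, $f$-DP confines $(Q(E),P(E))$ to the convex region $\{(q,p)\in[0,1]^2:p\le1-f(q)\}$, and $\Psi(u)$ is the largest $p$ in this region with $p+q=2u$.

For $\epsilon\ge0$ and $\delta\in[0,1]$, set $p:=e^\epsilon/(1+e^\epsilon)$. Let $\Psi_{\epsilon,\delta}$ have slopes $2,\,2p,\,2(1-p),\,0$ on consecutive intervals of lengths $\frac\delta2,\frac{1-\delta}2,\frac{1-\delta}2,\frac\delta2$. Writing this profile as the minimum of its four affine pieces gives
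\begin{align}
V(E)=\max\Big\{&-Q(E),\ \frac{P(E)-e^\epsilon Q(E)-\delta}{1+e^\epsilon},\nonumber\\
&\frac{Q(E^c)-e^\epsilon P(E^c)-\delta}{1+e^\epsilon},\ -P(E^c)\Big\}.\label{eq:V}
\end{align}
Thus $\Psi_{\epsilon,\delta}$-privacy means that \eqref{eq:dp} holds for both orders of $x,x'$. If $V(E)>0$, then $E$ or $E^c$ violates \eqref{eq:dp}, in one of these orders, by $(1+e^\epsilon)V(E)$.

\subsection{Auditors}
A \textit{test} is a measurable function of the observations and of an independent random seed, with values in $\{0,1\}$.

\begin{definition}\label{def:aud}
An auditor with $n$ runs is a test based on $n$ outputs of $A(x)$ and $n$ outputs of $A(x')$, where the value $1$ means rejection. It is \emph{sound} for $\Psi$ if it rejects every $\Psi$-private pair on $\Y$ with probability at most $0.05$. It \emph{detects} $(P,Q)$ if it rejects this pair with probability at least $0.95$.
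\end{definition}

Adaptive procedures with at most $n$ runs per database are included, since all outputs can be drawn in advance. Other fixed error probabilities below $1/2$ reduce to these by a majority vote.

\begin{definition}\label{def:event}
An \emph{event-based audit} has two stages. The first selects an event $E$ from runs of $A$, by an arbitrary rule. The second applies a sound auditor for binary outputs to the indicators $1\{A(\cdot)\in E\}$ of fresh runs. This auditor may depend on the first stage.
\end{definition}

\subsection{Standard inequalities}
For probability vectors $\mu,\mu'$ on $[k]$, let $H(\mu,\mu'):=\|\sqrt\mu-\sqrt{\mu'}\|_2$. Let $\hat\mu$ be the empirical law of $m$ draws from $\mu$. We use four facts.
\begin{itemize}
\item[(F1)] The total variation distance of $\mu^{\otimes j}$ and $\mu'^{\otimes j}$ is at most $\sqrt j\,H(\mu,\mu')$. Passing both through the same channel does not increase it.
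\item[(F2)] $\E H^2(\hat\mu,\mu)\le(k-1)/m$. By Chernoff's bound, for $J\subset[k]$ and $y>0$,
\[
\PP\big(|\sqrt{\hat\mu(J)}-\sqrt{\mu(J)}|>y\big)\le2e^{-my^2}.
\]
\item[(F3)] The empirical distribution function of $m$ real i.i.d.\ observations has uniform error above $y$ with probability at most $2e^{-2my^2}$ \cite{Massart}.
\item[(F4)] Let $\K$ be a compact convex set of probability vectors, let $\mu$ be positive, and let $\mu^*$ minimize $\KL(\cdot\|\mu)$ on $\K$. Then $\KL(u\|\mu^*)\le\KL(u\|\mu)$ for all $u\in\K$ \cite{Csiszar}. We call $\mu^*$ the projection of $\mu$. It is positive if $\K$ contains the uniform vector.
\end{itemize}

\section{Tests as a source of local information}

An auditor returns one bit about a whole sample, whereas an event classifies single outputs. In this section we pass from the first kind of information to the second.

Let $T$ be a test on $m$ observations from a space $\Omega$, and let $\beta(\rho)$ be its expectation when the observations are i.i.d.\ with law $\rho$. Suppose that $\beta(\rho_1)$ exceeds $\beta(\rho_0)$ by a constant. The usual hybrid argument fixes all arguments of $T$ but one. It produces a random function whose integrals under $\rho_1$ and $\rho_0$ differ by order $1/m$ on average. The second moment of this function can be of order $1$, and our analysis would then give a cubic bound.

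Algorithm~\ref{alg:inf} keeps the signal and lowers the second moment to order $1/m$. It averages $T$ over random halves of a pool of $2m$ observations. That such averaging stabilizes any bounded statistic is a known property of bagging \cite{SBW}. Below, a \textit{tuple} is an ordered list $I$ of $m$ distinct elements of $[2m]$, and $\omega_I$ is the corresponding list of observations.

\begin{algorithm}
\caption{Influence of one observation}\label{alg:inf}
\small
\begin{algorithmic}[1]
\Require test $T$ on $m$ observations, samplers for $\rho_0,\rho_1$
\Function{INF}{$T,\rho_0,\rho_1$}
\State Draw $\alpha$ uniformly from $[0,\pi/2]$ and set $s=\sin^2\alpha$
\State Draw $\omega_1,\dots,\omega_{2m-1}$ i.i.d.\ from $\rho_s:=(1-s)\rho_0+s\rho_1$
\For{$j=1,\dots,m$}
\State Draw a uniform tuple $I_j^+$ containing $2m$, and a seed
\State Draw a uniform tuple $I_j^-$ avoiding $2m$, and a seed
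\EndFor
\State \Return the function of $\omega_{2m}\in\Omega$ given by
\Statex \qquad$\displaystyle\phi(\omega_{2m})=\frac{\sin2\alpha}{m}\sum_{j=1}^m\big[T(\omega_{I_j^+})-T(\omega_{I_j^-})\big]$
\EndFunction
\end{algorithmic}
\end{algorithm}

The pool, tuples and seeds are stored. Hence $\phi$ is a fixed measurable function with finitely many values in $[-1,1]$.

\begin{proposition}\label{prop:inf}
For every test $T$ and all laws $\rho_0,\rho_1$, the output of Algorithm~\ref{alg:inf} satisfies
\begin{align}
\E\int\phi\,d(\rho_1-\rho_0)&=\frac{2}{\pi m}\big(\beta(\rho_1)-\beta(\rho_0)\big),\label{eq:signal}\\
\E\int\phi^2\,d(\rho_1+\rho_0)&\le\frac6m.\label{eq:noise}
\end{align}
\end{proposition}

\begin{IEEEproof}
Write $\phi=\sin(2\alpha)\psi$ and condition on $\alpha$. The terms with $I_j^-$ do not depend on $\omega_{2m}$ and integrate to zero against $\rho_1-\rho_0$. In $I_j^+$ the index $2m$ has a uniform position. The product rule therefore gives
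\[
\E\Big[\int\psi\,d(\rho_1-\rho_0)\,\Big|\,\alpha\Big]=\frac1m\frac{d}{ds}\beta(\rho_s).
\]
Since $ds=\sin(2\alpha)\,d\alpha$, integration over $\alpha$ proves \eqref{eq:signal}.

For \eqref{eq:noise}, draw $\omega_{2m}\sim\rho_s$ independently and fix all $2m$ observations. For an $m$-subset $J\subset[2m]$, let $\bar T(J)$ be the mean of $T$ over orderings of $J$ and seeds. Take $J$ uniform, set $\sigma_i:=2\cdot1\{i\in J\}-1$ and define
\[
a_i:=\E[\bar T\mid i\in J]-\E[\bar T\mid i\notin J]=2\,\mathrm{Cov}(\bar T,\sigma_i).
\]
The covariance matrix of $\sigma$ has diagonal entries $1$ and off-diagonal entries $-1/(2m-1)$. Its largest eigenvalue is $2m/(2m-1)$. As $\mathrm{Var}(\bar T)\le1/4$, the Cauchy--Schwarz inequality yields
\[
\|a\|_2^2=2\,\mathrm{Cov}(\bar T,\langle a,\sigma\rangle)\le\sqrt{\tfrac{2m}{2m-1}}\;\|a\|_2 .
\]
The observations are exchangeable, so $\E[a_{2m}^2\mid\alpha]\le1/(2m-1)\le1/m$. Given the observations, $\psi(\omega_{2m})$ has mean $a_{2m}$ and variance at most $1/(2m)$. Consequently
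\[
\E\Big[\int\psi^2\,d\rho_s\,\Big|\,\alpha\Big]\le\frac3{2m}.
\]
Finally, $\sin^2(2\alpha)(\rho_0+\rho_1)=4s(1-s)(\rho_0+\rho_1)\le4\rho_s$.
\end{IEEEproof}

\smallskip
The \textbf{main point of this section} is that \eqref{eq:signal} and \eqref{eq:noise} have the same order. A learner can therefore move along $\phi$ with a constant step size. It gains order $1/m$ per step and spends order $m$ observations on it, which leads to a total of order $m^2$.

\section{From audits to violating events}

We first describe a general procedure that learns a score. We then apply it to a pair of databases and to a list of databases.

\subsection{Learning a score}\label{sec:score}
Let $P_1,\dots,P_B$ be the output laws on $B$ databases and let $M$ be their average. The \textit{labeled law} $\rho$ is the law of $(b,t)$, where $b$ is uniform on $[B]$ and $t\sim P_b$.

We simulate labels through $k\ge2$ hidden classes. Fix a law $K(\cdot|w)$ on $[B]$ for each class $w\in[k]$, a reference law $\nu$ on $[k]$, and a compact convex set $\K$ of laws on $[k]$ that contains the uniform one. A \textit{guess} is a measurable map $t\mapsto g(\cdot|t)\in\K$. It defines the experiment
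\[
t\sim M,\qquad w\sim g(\cdot|t),\qquad b\sim K(\cdot|w),
\]
which costs one run of $A$. We write $\rho_g$ for the law of $(b,t)$ and $\nu_g$ for the law of $w$.

Let $T_1$ be a test on $m$ labeled outputs and $T_2$ a test on $m$ classes, with expectations $\beta_1$ and $\beta_2$. We impose the following condition.

\begin{itemize}
\item[(S)] Every guess $g$ satisfies
\[
\beta_1(\rho)-\beta_1(\rho_g)+\beta_2(\nu)-\beta_2(\nu_g)\ge1/2 .
\]
\end{itemize}

In the main application, $T_1$ runs the auditor and $T_2$ returns $1$ if the class frequencies are close to $\nu$. If they are close, the simulation is nearly private and $T_1$ separates it from the real algorithm. Otherwise $T_2$ notices the discrepancy.

\begin{algorithm}
\caption{Score learning}\label{alg:score}
\small
\begin{algorithmic}[1]
\Require tests $T_1,T_2$, class model $K,\nu,\K$, number of rounds $R$
\Function{SCORE}{$T_1,T_2,K,\nu,\K,R$}
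\State Set $\gamma=1/200$ and let $g_1(\cdot|t)$ be uniform for all $t$
\For{$r=1,\dots,R$}
\State $\phi_r=\mathrm{INF}(T_1,\rho_{g_r},\rho)$
\State $\chi_r=\mathrm{INF}(T_2,\nu_{g_r},\nu)$
\State $u_r(w,t)=\sum_bK(b|w)\phi_r(b,t)+\chi_r(w)$
\State $\tilde g(w|t)\propto g_r(w|t)\exp(\gamma u_r(w,t))$
\State $g_{r+1}(\cdot|t)=$ projection of $\tilde g(\cdot|t)$ onto $\K$
\EndFor
\State \Return $\Phi=\frac1R\sum_{r=1}^R\phi_r$
\EndFunction
\end{algorithmic}
\end{algorithm}

The functions $g_r$ in Algorithm~\ref{alg:score} are evaluated only at sampled outputs, so the size of $\Y$ plays no role.

\begin{proposition}\label{prop:score}
Assume (S) and let $R=\lceil C\ln k\rceil\,m$ with $C$ large enough. Algorithm~\ref{alg:score} uses at most $4mR$ runs. With probability at least $0.99$,
\begin{equation}\label{eq:sep}
\int\Phi\,d\rho-\int\Phi\,d\rho_g\ge\frac1{8m}
\end{equation}
holds simultaneously for all guesses with $\nu_g=\nu$. If $T_2\equiv0$, it holds for all guesses.
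\end{proposition}

The proofs of this proposition and of the results below are given in the Appendix.

\subsection{Event selection for a pair of databases}
For $(P_1,P_2)=(P,Q)$ we use one class for each linear piece of the profile, or of an interpolant of it. For $\Psi_{\epsilon,\delta}$ these are the four outputs of the extremal mechanism of \cite{KOV}. We run Algorithm~\ref{alg:score} and form the score
\[
S(t):=\Phi(1,t)-\Phi(2,t).
\]
We then select the event $\{S>a\}$ with the largest empirical value of $V$ on fresh runs.

\begin{theorem}\label{thm:main}
Let $T$ be an auditor with $n$ runs on an arbitrary space $\Y$, sound for a profile $\Psi$. There is a procedure, depending only on $T$ and $\Psi$, that returns an event $E$. For every pair detected by $T$, the following holds with probability at least $0.98$.
\begin{itemize}
\item[i)] If $\Psi=\Psi_{\epsilon,\delta}$, then $V(E)\ge c/n$. The procedure uses at most $Cn^2$ runs of $A$ and $Cn^4$ calls to $T$. Membership in $E$ is decided by $Cn^2$ calls to $T$.
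\item[ii)] For arbitrary $\Psi$, we have $V(E)\ge c/(n\ln^2(2n))$. The procedure uses at most $Cn^2\ln^5(2n)$ runs of $A$.
\end{itemize}
Within the same bounds on the number of runs, there is an event-based audit that detects every pair detected by $T$.
\end{theorem}

The constants do not depend on $\epsilon$, $\delta$, $\Psi$ or $\Y$. The guarantee holds for each detected pair, without knowledge of the reason why $T$ detects it. Hence, on any class of algorithms, the optimal cost of event-based auditing is at most quadratic in the optimal cost of sound auditing, up to the stated logarithms.

The theorem also applies to confidence bounds for $\epsilon_{x,x'}$, the form of inference studied in \cite{AKD}. No target level has to be fixed in advance.

\begin{corollary}\label{cor:lb}
Let $LB$ be a real-valued statistic of $n$ runs per database with $\PP(LB\le\epsilon_{x,x'})\ge0.95$ for all pairs on $\Y$. Let $\hat\epsilon$ be the minimum of $100$ independent copies of $LB$. With $Cn^2$ further runs one can find an event $E$ such that, for every pair,
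\[
\PP\big(\max\{L(E),L(E^c)\}\ge\hat\epsilon\big)\ge0.97 .
\]
\end{corollary}

\subsection{Audits on several databases}
Now fix databases $x_1,\dots,x_B$ with $B\ge2$, and let $\mathcal N$ be the set of ordered neighboring pairs of indices. A family $(P_1,\dots,P_B)$ is \textit{$\epsilon$-private} if $P_b\le e^\epsilon P_{b'}$ for all $(b,b')\in\mathcal N$. An auditor sees $n$ runs on each database and may combine them in any way. Soundness and detection are as in Definition~\ref{def:aud}, with families on this list in place of pairs.

\begin{theorem}\label{thm:many}
Let $\epsilon>0$, $0<\xi\le\min\{1,\epsilon/2\}$ and $\bar n:=n+\xi^{-2}$. Let $T$ be an auditor with $n$ runs per database that is sound for all $\epsilon$-private families on the list. There is a procedure with at most $CB^8\bar n^2/\min\{1,\epsilon\}^2$ runs that, for every family detected by $T$, returns with probability at least $0.98$ a pair $(b,b')\in\mathcal N$ and an event $E$ with
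\[
P_b(E)\ge e^{\epsilon-\xi}P_{b'}(E)+\frac{c\,\epsilon}{B^4\bar n}.
\]
\end{theorem}

We have not optimized the powers of $B$. The following packing argument, in the style of \cite{HT}, shows that the margin must decay polynomially in $B$.

\begin{example}
Fix $\epsilon>0$ and let $d:=\lceil20e^{\epsilon\ell}\rceil$. The list contains the zero database of length $\ell$. It also contains $x_{v,j}=(v,\dots,v,0,\dots,0)$ with $j$ nonzero entries, for $v\in[d]$ and $j\in[\ell]$, so $B=d\ell+1$. The auditor draws $v$ uniformly, runs $A(x_{v,\ell})$ once and rejects if the output is $v$. An $\epsilon$-private family is rejected with probability at most $e^{\epsilon\ell}/d\le0.05$.

Let $A$ return $0$ on the zero database. On $x_{v,j}$ let it return $v$ with probability $p_j:=19/(19+e^{\epsilon(\ell-j)/2})$ and $0$ otherwise. It is detected, since $p_\ell=0.95$. The pairs $x_{v,j},x_{v,j+1}$ are $\epsilon/2$-private, and all other neighboring pairs have total variation distance $p_1$. Thus no event violates $\epsilon/2$-privacy by more than $p_1=B^{-1/2+o(1)}$ as $\ell\to\infty$.
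\end{example}

\section{Optimality of the quadratic bound}\label{sec:lower}

We now show that avoiding event selection can save almost a square root.

\subsubsection*{\textbf{Algorithms}}
Let $\Y=[d]\times\{-1,1\}$. For a hidden mask $\sigma\in\{-1,1\}^d$ and $\theta\in(0,1)$, put
\begin{equation}\label{eq:mask}
P_\sigma(i,y)=\frac{1+\theta y\sigma_i}{2d},\qquad Q_\sigma(i,y)=\frac{1-\theta y\sigma_i}{2d}.
\end{equation}
This is randomized response, multiplied by a random entry of the mask and released with the index of that entry. Such perturbations are standard in distribution testing \cite{Paninski}. The pair violates $\epsilon$-DP exactly if $\theta>\theta_0:=\tanh(\epsilon/2)$.

\subsubsection*{\textbf{An auditor without events}}
Every $\epsilon$-private pair satisfies $|P-Q|\le\theta_0(P+Q)$ pointwise, and hence also in Euclidean norm. Both norms can be estimated by counting collisions, as in \cite{Batu}. Put $\Delta:=\theta^2-\theta_0^2$. Split each sample into two halves, with empirical laws $\hat P,\hat P'$ and $\hat Q,\hat Q'$. The \textit{collision auditor} rejects if $W>0$, where
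\begin{align}
W:={}&\langle\hat P-\hat Q,\hat P'-\hat Q'\rangle\nonumber\\
&-(\theta_0^2+\Delta/2)\,\langle\hat P+\hat Q,\hat P'+\hat Q'\rangle.\label{eq:W}
\end{align}

\begin{theorem}\label{thm:lower}
Fix $\epsilon>0$ and consider the claim $\Psi_{\epsilon,0}$. For all large $d$ there are $\theta$ and integers $n\ge\sqrt d$ and
\[
N\ge n^2\exp\big(-C_\epsilon\sqrt{\ln n}\big),
\]
where $C_\epsilon$ depends only on $\epsilon$, such that the following holds.
\begin{itemize}
\item[i)] The collision auditor with $n$ runs is sound and detects all pairs \eqref{eq:mask}.
\item[ii)] Every event-based audit with at most $N$ runs per stage rejects some pair \eqref{eq:mask} with probability at most $0.05+o(1)$ as $d\to\infty$.
\end{itemize}
If instead $\epsilon=1/\ln d$, both statements hold with $N\ge cn^2/\ln^9n$.
\end{theorem}

So the exponent in Theorem~\ref{thm:main} is optimal for each fixed $\epsilon>0$. As a bound that is uniform in $\epsilon$, its part i) is optimal up to logarithms.

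For discrete outputs, the MPL algorithm of \cite{AKD} selects one point and estimates its two probabilities again on fresh runs. It therefore also has the two-stage form. On the family \eqref{eq:mask} it needs order $d$ runs just to observe the selected point. The collision auditor saves runs because it pools evidence over all outputs without locating the violation.

\section{Conclusion}

For a fixed pair of databases and auditors that are valid for all distributions, event selection is at most quadratically harder than refuting a privacy claim, up to logarithms in the case of general $f$-DP. For pure DP this exponent is attained. Direct quantification can thus give a polynomial saving in the number of runs, but every violation that it reliably detects can be turned into an explicit attack. Audits that sample from exponentially many databases, such as one-run audits \cite{SNJ}, receive no useful bound from Theorem~\ref{thm:many}. We do not know a general criterion for when they admit a comparable conversion.

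\begin{thebibliography}{99}
\small
\bibitem{DMNS} C. Dwork, F. McSherry, K. Nissim, and A. Smith, ``Calibrating noise to sensitivity in private data analysis,'' in \emph{TCC}, 2006.
\bibitem{StatDP} Z. Ding, Y. Wang, G. Wang, D. Zhang, and D. Kifer, ``Detecting violations of differential privacy,'' in \emph{CCS}, 2018.
\bibitem{Sniper} B. Bichsel, S. Steffen, I. Bogunovic, and M. Vechev, ``DP-Sniper: Black-box discovery of differential privacy violations using classifiers,'' in \emph{IEEE S\&P}, 2021.
\bibitem{JUO} M. Jagielski, J. Ullman, and A. Oprea, ``Auditing differentially private machine learning: How private is private SGD?'' in \emph{NeurIPS}, 2020.
\bibitem{AKD} \"O. Askin, T. Kutta, and H. Dette, ``Statistical quantification of differential privacy: A local approach,'' in \emph{IEEE S\&P}, 2022.
\bibitem{fDPaudit} \"O. Askin, H. Dette, M. Dunsche, T. Kutta, Y. Lu, Y. Wei, and V. Zikas, ``General-purpose $f$-DP estimation and auditing in a black-box setting,'' arXiv:2502.07066, 2025.
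\bibitem{LiuOh} X. Liu and S. Oh, ``Minimax optimal estimation of approximate differential privacy on neighboring databases,'' in \emph{NeurIPS}, 2019.
\bibitem{RSG} M. Ribero, A. Schrab, and A. Gretton, ``Regularized $f$-divergence kernel tests,'' arXiv:2601.19755, 2026.
\bibitem{GM} A. Gilbert and A. McMillan, ``Property testing for differential privacy,'' arXiv:1806.06427, 2018.
\bibitem{RTTV} O. Reingold, L. Trevisan, M. Tulsiani, and S. Vadhan, ``Dense subsets of pseudorandom sets,'' in \emph{FOCS}, 2008.
\bibitem{MPRV} I. Mironov, O. Pandey, O. Reingold, and S. Vadhan, ``Computational differential privacy,'' in \emph{CRYPTO}, 2009.
\bibitem{VZ} S. Vadhan and C. J. Zheng, ``A uniform min-max theorem with applications in cryptography,'' in \emph{CRYPTO}, 2013.
\bibitem{Vadhan} S. Vadhan, ``On learning vs.\ refutation,'' in \emph{COLT}, 2017.
\bibitem{KL} P. Kothari and R. Livni, ``Improper learning by refuting,'' in \emph{ITCS}, 2018.
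\bibitem{DT} C. Dwork and P. Tankala, ``Efficient and private property testing via indistinguishability,'' arXiv:2511.03653, 2025.
\bibitem{KV} W. Kong and G. Valiant, ``Estimating learnability in the sublinear data regime,'' in \emph{NeurIPS}, 2018.
\bibitem{GHP} P. R. Gerber, Y. Han, and Y. Polyanskiy, ``Minimax optimal testing by classification,'' in \emph{COLT}, 2023.
\bibitem{DRS} J. Dong, A. Roth, and W. Su, ``Gaussian differential privacy,'' \emph{J. R. Stat. Soc. B}, vol. 84, 2022.
\bibitem{Massart} P. Massart, ``The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality,'' \emph{Ann. Probab.}, vol. 18, 1990.
\bibitem{Csiszar} I. Csisz\'ar, ``$I$-divergence geometry of probability distributions and minimization problems,'' \emph{Ann. Probab.}, vol. 3, 1975.
\bibitem{SBW} J. Soloff, R. F. Barber, and R. Willett, ``Bagging provides assumption-free stability,'' \emph{J. Mach. Learn. Res.}, vol. 25, 2024.
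\bibitem{KOV} P. Kairouz, S. Oh, and P. Viswanath, ``The composition theorem for differential privacy,'' in \emph{ICML}, 2015.
\bibitem{HT} M. Hardt and K. Talwar, ``On the geometry of differential privacy,'' in \emph{STOC}, 2010.
\bibitem{Paninski} L. Paninski, ``A coincidence-based test for uniformity given very sparsely sampled discrete data,'' \emph{IEEE Trans. Inf. Theory}, vol. 54, 2008.
\bibitem{Batu} T. Batu, L. Fortnow, R. Rubinfeld, W. D. Smith, and P. White, ``Testing closeness of discrete distributions,'' \emph{J. ACM}, vol. 60, 2013.
\bibitem{SNJ} T. Steinke, M. Nasr, and M. Jagielski, ``Privacy auditing with one (1) training run,'' in \emph{NeurIPS}, 2023.
\bibitem{PJL} A. Pensia, V. Jog, and P.-L. Loh, ``Communication-constrained hypothesis testing: Optimality, robustness, and reverse data processing inequalities,'' \emph{IEEE Trans. Inf. Theory}, vol. 70, 2024.
\bibitem{Sion} M. Sion, ``On general minimax theorems,'' \emph{Pacific J. Math.}, vol. 8, 1958.
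\end{thebibliography}

\appendices
\section{Proofs and technical details}

\subsection{Proof of Proposition \ref{prop:score}}
Each round draws fewer than $4m$ observations, and each costs at most one run. Fix a guess $g$ and an output $t$, which we suppress in the notation. By (F4),
\[
\KL(g\|g_{r+1})\le\KL(g\|g_r)-\gamma\langle g,u_r\rangle+\ln\langle g_r,e^{\gamma u_r}\rangle .
\]
We have $|u_r|\le2$ and $\KL(g\|g_1)\le\ln k$. Using $e^y\le1+y+y^2$ for $|y|\le1$ and summing over $r$, we obtain
\begin{equation}\label{eq:regret}
\sum_r\langle g,u_r\rangle\le\frac{\ln k}\gamma+\sum_r\langle g_r,u_r+\gamma u_r^2\rangle .
\end{equation}
Define
\begin{align*}
D_r&:=\int\phi_r\,d(\rho-\rho_{g_r})+\int\chi_r\,d(\nu-\nu_{g_r}),\\
v_r&:=2\int\phi_r^2\,d\rho_{g_r}+2\int\chi_r^2\,d\nu_{g_r}.
\end{align*}
Jensen's inequality gives $\int\langle g_r,u_r^2\rangle\,dM\le v_r$. Integrating \eqref{eq:regret} against $M$ and rearranging yields
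\begin{align}
R\int\Phi\,d(\rho-\rho_g)&+\sum_r\int\chi_r\,d(\nu-\nu_g)\nonumber\\
&\ge\sum_r(D_r-\gamma v_r)-200\ln k.\label{eq:master}
\end{align}
The sum on the left vanishes if $\nu_g=\nu$ or $T_2\equiv0$. The right side does not depend on $g$.

Let $\E_r$ denote expectation given the first $r-1$ rounds. Proposition~\ref{prop:inf} and (S) imply
\[
\E_rD_r\ge\frac1{\pi m},\qquad\E_rv_r\le\frac{24}m,\qquad\E_rD_r^2\le\frac{48}m .
\]
The last bound uses that $D_r$ is a signed sum of four integrals against probability measures. Since $v_r\le4$, the variable $D_r-\gamma v_r$ has conditional mean at least $0.19/m$ and conditional second moment at most $100/m$. Apply Chebyshev's inequality to the martingale of centered terms. With probability at least $0.99$, the right side of \eqref{eq:master} is at least
\[
0.19\,R/m-100\sqrt{R/m}-200\ln k .
\]
For $R/m\ge C\ln k$ this exceeds $R/(8m)$. \hfill$\blacksquare$

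\subsection{A stability lemma}
Part ii) of Theorem~\ref{thm:main} uses more classes than observations, so $\nu_g$ cannot be estimated in Hellinger distance. The next lemma shows that it is enough to estimate the masses of intervals. A similar logarithmic loss occurs when likelihood ratios are reduced to thresholds \cite{PJL}.

Let $\mathcal J$ consist of the intervals in $[k]$ and their complements. Assume $B=2$ and that $K(1|w)$ is nonincreasing in $w$.

\begin{lemma}\label{lem:stab}
Let $0<h\le1$, and let $\nu,\nu'$ be laws on $[k]$ with $|\sqrt{\nu(J)}-\sqrt{\nu'(J)}|\le h$ for all $J\in\mathcal J$. For a channel $\Lambda$ from $[k]$ to $[k]$, put
\begin{align*}
\mu(b,w)&:=\nu'(w)K(b|w),\\
\mu_\Lambda(b,w)&:=\sum_v\nu(v)K(b|v)\Lambda(w|v).
\end{align*}
Then $\min_\Lambda H^2(\mu,\mu_\Lambda)\le h^2(5+2\ln(1/h))$.
\end{lemma}

\begin{IEEEproof}
Minimizing over positive vectors $\psi$ entry by entry gives
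\[
2-H^2(\mu,\mu_\Lambda)=\inf_{\psi>0}\sum_{b,w}\Big(\frac{\mu(b,w)}{\psi(b,w)}+\mu_\Lambda(b,w)\psi(b,w)\Big).
\]
The sum is continuous, convex in $\psi$ and affine in $\Lambda$, and the channels form a compact convex set. By the minimax theorem \cite{Sion}, we may exchange $\max_\Lambda$ and $\inf_\psi$.

Fix $\psi$ and put $y_v:=\max_w\sum_bK(b|v)\psi(b,w)$. The maximum of $\sum\mu_\Lambda\psi$ over $\Lambda$ is $\sum_v\nu(v)y_v$. By Jensen's inequality, $\sum\mu/\psi\ge\sum_v\nu'(v)/y_v$. It thus suffices to show that
\[
G:=\sum_v\frac{\nu'(v)}{y_v}+\sum_v\nu(v)y_v-2\ge-h^2(5+2\ln(1/h)).
\]
Since $y_v$ is a convex function of $K(1|v)$, the set $J_a:=\{v:y_v\le a\}$ is an interval, possibly empty. The identities $1/y=\int_y^\infty a^{-2}da$ and $y=\int_0^yda$ give
\begin{align*}
G={}&\int_0^1\big(a^{-2}\nu'(J_a)-\nu(J_a)\big)\,da\\
&+\int_1^\infty\big(\nu(J_a^c)-a^{-2}\nu'(J_a^c)\big)\,da .
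\end{align*}
Both integrands are at least $-|\nu(J_a)-\nu'(J_a)|\ge-2h$. They are also at least $-h^2/|1-a^2|$. This follows from the hypothesis and from $(z+h)^2\le z^2/r+h^2/(1-r)$ with $r=\min\{a^2,a^{-2}\}$. Use the first bound for $|a-1|\le h$ and the second elsewhere. The ranges $|a-1|\le h$, $h<|a-1|\le1$ and $a>2$ contribute at least $-4h^2$, $-2h^2\ln(1/h)$ and $-h^2$, respectively.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:main}}

\textit{Step 1: The classes.} Let $C_0$ be a large absolute integer. In case i), take $m=C_0n$, $k=4$ and $\Psi_*=\Psi_{\epsilon,\delta}$. In case ii), take $m=\lceil C_0n\ln^2(2n)\rceil$ and $k=64m$, and let $\Psi_*$ interpolate $\Psi$ linearly at the multiples of $1/k$. In both cases
\begin{equation}\label{eq:interp}
\Psi-\frac1{32m}\le\Psi_*\le\Psi .
\end{equation}
Let $\nu(w)$ be the length of the $w$th piece of $\Psi_*$, which may be zero, and let $K(1|w)$ be half of its slope. Then $K(1|w)$ is nonincreasing and $\sum_w\nu(w)K(1|w)=1/2$. Let $\K$ contain all laws on $[k]$.

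For arbitrary laws $M'_1,\dots,M'_k$ on $\Y$, the measure
\begin{equation}\label{eq:null}
\rho':=\sum_w\nu(w)\,K(\cdot|w)\otimes M'_w
\end{equation}
has uniform labels, so it is the labeled law of a pair $(P',Q')$. This pair is $\Psi$-private. Indeed, a given total mass collects the largest weight when it is placed on the steepest pieces, and hence
\begin{align*}
P'(E)&=\sum_w2K(1|w)\,\nu(w)M'_w(E)\\
&\le\Psi_*\Big(\sum_w\nu(w)M'_w(E)\Big)\le\Psi\Big(\frac{P'(E)+Q'(E)}2\Big).
\end{align*}

\textit{Step 2: The test $T_1$.} It reads only the first $20n$ observations. If both labels occur at least $n$ times among them, it applies $T$ to the first $n$ outputs of each label. Otherwise it returns $0$. For uniform labels the latter has probability at most $2e^{-8n}<0.001$, by Hoeffding's inequality. Given the labels, the outputs are independent with their conditional laws. Thus $\beta_1(\rho)\ge0.94$ for a detected pair, and $\beta_1(\rho')\le0.05$ for every law of the form \eqref{eq:null}.

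For a guess $g$, let $M_w$ be the conditional law of $t$ given the class $w$, with $M_w:=M$ if $\nu_g(w)=0$. Then
\[
\rho_g=\sum_w\nu_g(w)K(\cdot|w)\otimes M_w .
\]

\textit{Step 3: The test $T_2$ and condition (S).} Let $\hat\nu$ be the empirical law of the $m$ classes. We define $T_2$ so that $\beta_2(\nu)\ge0.95$ and every guess satisfies
\begin{equation}\label{eq:dich}
\beta_2(\nu_g)\le0.05\quad\text{or}\quad\beta_1(\rho_g)\le0.15 .
\end{equation}
Condition (S) then follows from $0.94+0.95-1.15>1/2$.

In case i), put $h:=0.1/\sqrt{20n}$ and $T_2:=1\{H(\hat\nu,\nu)\le h/2\}$. By (F2) and Markov's inequality, $\hat\nu$ is farther than $h/2$ from its sampling law with probability at most $12/(mh^2)\le0.05$. Hence $\beta_2(\nu)\ge0.95$, and $\beta_2(\nu_g)\le0.05$ if $H(\nu_g,\nu)>h$. If $H(\nu_g,\nu)\le h$, compare $\rho_g$ with \eqref{eq:null} for $M'_w=M_w$. They arise from $\nu_g$ and $\nu$ through the same channel, so (F1) gives $\beta_1(\rho_g)\le0.05+\sqrt{20n}\,h=0.15$.

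In case ii), put $h:=2\sqrt{\ln(80k^2)/m}$. Let $T_2=1$ exactly if $|\sqrt{\hat\nu(J)}-\sqrt{\nu(J)}|\le h/2$ for all $J\in\mathcal J$. Since $|\mathcal J|\le2k^2$, (F2) and a union bound give $\beta_2(\nu)\ge0.95$. They also give $\beta_2(\nu_g)\le0.05$ unless $\nu'=\nu_g$ satisfies the hypothesis of Lemma~\ref{lem:stab}. If it does, take the channel $\Lambda$ of the lemma. Replacing $w$ by an output drawn from $M_w$ sends $\mu$ to $\rho_g$. It sends $\mu_\Lambda$ to \eqref{eq:null} with $M'_v=\sum_w\Lambda(w|v)M_w$. Moreover,
\[
20n\,h^2\big(5+2\ln(1/h)\big)\le\frac{Cn\ln^2m}{m}\le0.01
\]
and $h\le1$ for large $C_0$. So (F1) again gives $\beta_1(\rho_g)\le0.15$, which proves \eqref{eq:dich}.

\textit{Step 4: A level set violates the claim.} Suppose that the conclusion of Proposition~\ref{prop:score} holds. The score $S$ takes finitely many values in $[-2,2]$. List the sets on which it is constant in decreasing order of $S$. Assign the first $\nu(1)$ of their $M$-mass to class $1$, the next $\nu(2)$ to class $2$, and so on, randomizing within a set where necessary. This defines a guess $g$ with $\nu_g=\nu$ and
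\[
2\rho_g(\{1\}\times\{S>a\})=\Psi_*(M(S>a))\quad\text{for all }a.
\]
Both $\rho$ and $\rho_g$ have output law $M$ and uniform labels. Therefore \eqref{eq:sep} becomes
\[
\frac1{8m}\le\frac12\int_{-2}^2\big[P(S>a)-\Psi_*(M(S>a))\big]\,da .
\]
The integrand is at least $1/(16m)$ for some $a$. By \eqref{eq:interp}, $V(\{S>a\})\ge1/(32m)$ for this $a$.

\textit{Step 5: Selection and confirmation.} By (F3), $Cm^2$ fresh runs estimate the distribution functions of $S$ under $P$ and $Q$ uniformly to within $1/(400m)$, with probability at least $0.99$. As $\Psi$ is $2$-Lipschitz, all plug-in estimates of $V(\{S>a\})$ then have error at most $3/(400m)$. The empirical maximizer $E$ satisfies
\[
V(E)\ge\frac1{32m}-\frac6{400m}\ge\frac1{64m}.
\]
The total failure probability is at most $0.02$.

For the second stage of the audit, estimate $V(E)$ to the same accuracy from $Cm^2$ further indicators. Reject if the estimate is at least $1/(128m)$. Since $3/400<1/128$, this auditor is sound, and the overall power is at least $0.97$.

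The number of runs is $\mathcal O(m^2\ln k)$, which gives both stated bounds. In case i), evaluating $S$ or a guess $g_r$ at one output takes $\mathcal O(mR)=\mathcal O(n^2)$ calls to $T$. The procedure makes $\mathcal O(n^2)$ such evaluations. \hfill$\blacksquare$

\subsection{Proof of Corollary \ref{cor:lb}}
Put $F(a):=\PP(LB<a)$. Each copy of $LB$ satisfies $F(LB)\le0.05$ with probability at least $0.05$. Hence $F(\hat\epsilon)\le0.05$ with probability at least $1-0.95^{100}>0.99$. Condition on such a value of $\hat\epsilon$. If $\hat\epsilon\le0$, any event will do. Otherwise put
\[
\epsilon_0:=\max\{0,\hat\epsilon-\ln(1+c/n)\}<\hat\epsilon,
\]
with $c$ from Theorem~\ref{thm:main}. The auditor $1\{LB>\epsilon_0\}$ is sound for $\Psi_{\epsilon_0,0}$ and detects the pair. With probability at least $0.98$ we obtain $V(E)\ge c/n$. By \eqref{eq:V}, $E$ or $E^c$ then has loss at least $\epsilon_0+\ln(1+c/n)\ge\hat\epsilon$. \hfill$\blacksquare$

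\subsection{Proof of Theorem \ref{thm:many}}
Put $\epsilon':=\epsilon-\xi\ge\epsilon/2$. We identify classes with labels, so $k=B$ and $K$ is the identity. Take $\nu$ uniform, $T_2\equiv0$ and
\[
\K:=\{u\text{ a law on }[B]:\ u_b\le e^{\epsilon'}u_{b'}\ \ \forall(b,b')\in\mathcal N\}.
\]
Let $m:=\lceil CB(n+\xi^{-2}\ln B)\rceil$. The test $T_1$ first checks that all label frequencies lie in $[1-\xi/8,1+\xi/8]/B$. If so, each label occurs at least $n$ times, and it applies $T$ to the first $n$ outputs of each label. Otherwise it returns $0$.

By Chernoff's bound, the check succeeds under $\rho$ with probability at least $0.99$, so $\beta_1(\rho)\ge0.94$. If $|B\nu_g(b)-1|>\xi/4$ for some $b$, it succeeds under $\rho_g$ with probability at most $0.05$. Otherwise the conditional output laws have $M$-densities $g(b|t)/\nu_g(b)$. For neighboring labels, these differ by a factor of at most
\[
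e^{\epsilon'}\,\frac{1+\xi/4}{1-\xi/4}\le e^\epsilon ,
\]
and soundness applies. In both cases $\beta_1(\rho_g)\le0.05$, so (S) holds.

For each of the finitely many vectors $\Phi_t:=\Phi(\cdot,t)$, put $z(t):=\max_{u\in\K}\langle\Phi_t,u\rangle$. Linear programming duality provides multipliers $\lambda_{bb'}(t)\ge0$ such that every law $u$ on $[B]$ satisfies
\begin{equation}\label{eq:lp}
\langle\Phi_t,u\rangle-z(t)\le\sum_{(b,b')\in\mathcal N}\lambda_{bb'}(t)\,(u_b-e^{\epsilon'}u_{b'}).
\end{equation}
Inserting the uniform law and using $|\Phi|\le1$ shows that $\lambda_{bb'}(t)\le\bar\lambda:=2B/(e^{\epsilon'}-1)$.

Apply \eqref{eq:sep} to a guess that attains $z(t)$ for all $t$. Then use \eqref{eq:lp} with $u_b=B^{-1}(dP_b/dM)(t)$. This gives
\[
\frac1{8m}\le\frac1B\sum_{(b,b')\in\mathcal N}\int_0^{\bar\lambda}(P_b-e^{\epsilon'}P_{b'})(\lambda_{bb'}>a)\,da .
\]
As $|\mathcal N|\le B^2$, some event $E=\{\lambda_{bb'}>a\}$ satisfies
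\[
P_b(E)-e^{\epsilon'}P_{b'}(E)\ge\zeta:=\frac{e^{\epsilon'}-1}{16mB^2}.
\]
Estimate the distribution function of each $\lambda_{bb'}$ under $P_b$ and $P_{b'}$ to within $\zeta/(4(1+e^{\epsilon'}))$. By (F3) and a union bound, this succeeds with probability at least $0.99$ using $Cm^2B^4\ln B/\min\{1,\epsilon\}^2$ fresh runs per database. The empirical maximizer over $(b,b',a)$ has margin at least $\zeta/2$. Algorithm~\ref{alg:score} uses only $\mathcal O(m^2\ln B)$ runs. Since $m\le CB\bar n\ln B$, the stated bounds follow. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:lower}}

\textit{Parameters.} For fixed $\epsilon$, put $j:=\lceil\sqrt{\ln d}\rceil$ and $z:=e^j$. For $\epsilon=1/\ln d$, put $j:=\lceil\ln d\rceil$ and $z:=\sqrt{\ln d}$. In both cases $z\to\infty$ and $dz^{-2j}\to0$. Define
\begin{gather*}
\eta:=e^{-2j\epsilon},\qquad\theta:=\theta_0(1+\eta/2),\\
\ell:=\lceil10240\sqrt d/\Delta^2\rceil,\quad n:=2\ell,\quad N:=\lfloor d\eta^2/z^2\rfloor .
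\end{gather*}
For large $d$ we have $\theta\le2\theta_0/(1+\theta_0^2)=\tanh\epsilon$, because $\eta\to0$ in the first case and $\theta_0\to0$ in the second. Also $\Delta\ge\theta_0^2\eta$, so
\[
d\le n^2\le Cd/(\theta_0^8\eta^4).
\]
Hence $N\ge cn^2\theta_0^8\eta^6/z^2$ for large $d$. Together with $\ln d\le2\ln n$, this gives both stated bounds on $N$.

\textit{Part i).} Let $(P,Q)$ be any pair on $\Y$ and put $\Sigma:=\|P+Q\|_2^2\ge2/d$. Let $\hat p,\hat q$ be independent empirical laws of $\ell$ draws from $p,q\in\{P,Q\}$. The inner product $\langle\hat p,\hat q\rangle$ is an average of $\ell^2$ collision indicators and has mean $\langle p,q\rangle$. Only indicators that share an observation are correlated. Therefore
\begin{align*}
\mathrm{Var}\langle\hat p,\hat q\rangle&\le\frac{\sum_tp(t)q(t)}{\ell^2}+\frac{\sum_tp(t)q(t)(p(t)+q(t))}{\ell}\\
&\le\frac\Sigma{\ell^2}+\frac{2\Sigma^{3/2}}\ell\le\frac{2\Sigma^2\sqrt d}\ell ,
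\end{align*}
where we used $\|\cdot\|_3\le\|\cdot\|_2$ and $\ell\ge\sqrt d$. The statistic \eqref{eq:W} combines four such inner products with coefficients of size at most $2$. Thus $\mathrm{Var}(W)\le128\Sigma^2\sqrt d/\ell$.

For an $\epsilon$-private pair, $\E W\le-\Delta\Sigma/2$. For the pairs \eqref{eq:mask}, $\E W=\Delta\Sigma/2$. Chebyshev's inequality bounds both error probabilities by $512\sqrt d/(\ell\Delta^2)\le0.05$.

\textit{Part ii).} Draw $\sigma$ uniformly. A draw from $Q_\sigma$ is a draw from $P_\sigma$ with its sign reversed. We may therefore assume that the first stage sees $N$ independent draws from $P_\sigma$. Some index occurs more than $j$ times among them with probability at most
\[
d(N/d)^{j+1}\le dz^{-2j}=o(1).
\]
Condition on data for which this does not happen, and on the seed of the first stage. The event $E$ is now fixed. The $\sigma_i$ are conditionally independent, and each observation changes the odds of one of them by a factor of at most $(1+\theta)/(1-\theta)\le e^{2\epsilon}$. Their conditional means therefore have size at most $\tanh(j\epsilon)\le1-\eta$.

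For a set $F\subset\Y$, put $e_i:=1_F(i,1)-1_F(i,-1)$. Then $\sum_ie_i^2=\sum_i|e_i|\le|F|$, and
\[
(P_\sigma+Q_\sigma)(F)=\frac{|F|}d,\qquad(P_\sigma-Q_\sigma)(F)=\frac\theta d\sum_i\sigma_ie_i .
\]
So $L(F)>\epsilon$ requires $|\sum_i\sigma_ie_i|>(\theta_0/\theta)|F|\ge(1-\eta/2)|F|$. This is a deviation of at least $\eta|F|/2$ from the conditional mean. By Hoeffding's inequality, it has conditional probability at most $2\exp(-\eta^2|F|/8)$.

Suppose first that $E$ and $E^c$ both have at least $z/\eta^2$ elements. With conditional probability at least $1-4e^{-z/8}$, the two laws of the indicator of $E$ form an $\epsilon$-private pair. The second stage then rejects with probability at most $0.05$.

Otherwise one of the two sets has probability at most $z/(d\eta^2)\le1/(zN)$ under both $P_\sigma$ and $Q_\sigma$. The $N$ fresh runs miss it with probability at least $1-1/z$. The second stage then sees the data of a constant algorithm, which it rejects with probability at most $0.05$.

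The rejection probability averaged over $\sigma$ is therefore at most $0.05+dz^{-2j}+4e^{-z/8}+1/z=0.05+o(1)$. The same bound holds for at least one $\sigma$. \hfill$\blacksquare$

\end{document}
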